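\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{itheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pairid}{\mathrm{Match2}}
\newcommand{\triid}{\mathrm{Match3}}
\newcommand{\matchk}{\mathrm{Match}k}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\title{Triple Detection is Hard for Generic Transformers of Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanford, Hsu, and Telgarsky proved that one attention layer needs polynomial size to detect three of $N$ residues that sum to zero, and conjectured that depth does not help. An unconditional proof would imply polynomially superlinear circuit lower bounds. We prove the conjecture in the \emph{generic group model}, where the residues modulo a large prime have random labels and the MLPs add them through an oracle. We assume nothing about the weights' magnitudes, the attention patterns, or the way hidden states encode the input. A transformer with $L$ positions, depth $D$, and states as long as $\lambda$ labels must have $LD\lambda^2=\Omega(N^2)$, even on random instances, and this trade-off is tight in the model. It gives the $\sqrt N$ size bound predicted by those authors and a nearly quadratic bound on filler or chain-of-thought tokens. The method also separates all orders of generic attention, and gives a polynomial bound when $(2-\delta)\log N$ bits of every residue are visible. The conjecture without the oracle remains open.
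\end{abstract}

\section{Introduction}

Self-attention lets the elements of a sequence interact two at a time. Can a deep stack of such layers make up for the absence of three-way interactions? \citet{sht23} made this question precise with the case $k=3$ of the task
\[
\matchk(X)_i=\one\{\exists j_1,\dots,j_{k-1}:\ x_i+x_{j_1}+\dots+x_{j_{k-1}}=0\},\qquad X\in\Z_M^N .
\]
They solved $\pairid$ with one small attention unit and showed that one layer needs nearly linear size for $\triid$. Their Conjecture~19 asserts that a transformer for $\triid$ with embedding dimension $m$, precision $p$, $H$ heads, and any depth $D$ has $mpHD\ge N^{\Omega(1)}$.

Their evidence is a heuristic. Plant one triple among random residues, and pretend that each token remembers a few of the inputs. If the size is well below $\sqrt N$, then probably no token ever remembers two members of the triple, so no pair of tokens sees all three. But a token need not remember individual inputs. It can store a hash of all of them, and small transformers can simulate any shallow circuit of nearly linear size. The conjecture therefore implies a circuit lower bound far beyond those known for polynomial-time functions (Remark~\ref{rem:circuits}).

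Cryptography meets the same obstacle with the discrete logarithm, and its standard response is the generic group model \citep{nechaev,shoup}. Group elements get random labels, the group operation is an oracle, and all other computation is free. We apply this model to the MLPs of a transformer. They may process the bits of their states arbitrarily, so the transformer still simulates circuits. Each MLP may also make far more than the $N^2$ queries that would solve the whole instance, so counting queries proves nothing. The lower bound has to come from the length of the states, as in the original conjecture.

\subsection{Our contributions}

\paragraph{A tight trade-off for triple detection.}
Let $\lambda$ be the number of bits in a token's state, divided by $\log M$.

\begin{itheorem}
In the generic group model, for a sufficiently large polynomial prime $M$:
\begin{enumerate}
\item A transformer with $L$ positions and depth $D$ that detects a planted triple has $LD\lambda^2=\Omega(N^2)$ (Theorem~\ref{thm:main}). This holds even if polynomially many parameter bits are chosen with full knowledge of the labels.
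\item In particular $mp\sqrt D=\Omega(\sqrt N\log M)$ when $L=N$, for any number of heads. A transformer of size $N^{o(1)}$ needs $N^{2-o(1)}$ filler or chain-of-thought tokens (Corollary~\ref{cor:main}).
\item The trade-off is attained when attention scores may test whether a sum is zero. For $\lambda=O(1)$, ordinary softmax attention attains it (Theorem~\ref{thm:upper}).
\end{enumerate}
\end{itheorem}

The proof replaces the pretence in the heuristic by two lemmas. The first says that, however a state is encoded, the group elements that an MLP reaches from it involve only $O(\lambda)$ independent linear forms in the inputs. These forms may be dense. The second says that dense forms do not help: to express a constant fraction of all triples, one needs as many of them, up to constants, as if each were a single input.

\paragraph{Higher orders and partly visible inputs.}
Attention of order $r$ may test sums that involve $r$ tokens. We also weaken the idealization, by showing the transformer every input modulo some $B$. It can then bucket the inputs and use Fourier embeddings of period $B$.

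\begin{itheorem}\
\begin{enumerate}
\item For all $k>r\ge2$, generic transformers of order $r$ need polynomial size for $\matchk$ at every depth. For $r=2$ and constant depth, the optimal width is $\Theta(N^{1-1/\lceil k/2\rceil})$ (Theorem~\ref{thm:order}).
\item $\triid$ still needs size $N^{\Omega(\delta)}$ if the inputs are visible modulo any $B\le N^{2-\delta}$ (Theorem~\ref{thm:clear}). The exponent $2$ is optimal for the model.
\end{enumerate}
\end{itheorem}

\subsection{Related work}

\paragraph{Triple detection.}
\citet{koz25} extended the one-layer lower bound to infinite precision and MLPs of bounded size. They and \citet{poly26} study higher-order mechanisms that solve $\triid$. \citet{pfau} found experimentally that filler tokens help on a version of the task, using a sequence length quadratic in $N$. We know of no earlier lower bound for $\triid$ that allows both arbitrary depth and arbitrary weights.

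\paragraph{Deep transformers and parallel computation.}
\citet{cpw} proved unconditional lower bounds for causally masked transformers on a composition task, up to depth about $\log\log N$. \citet{sht24} related transformers to massively parallel computation and obtained conditional logarithmic depth bounds. General lower bounds for that model face circuit barriers \citep{rvw}, and some known bounds require messages to consist of intact input records \citep{bks}. Closest in spirit to our work, \citet{chs} used a random oracle and a compression argument to prove round lower bounds for a function built from a long chain of dependent queries. There is no such chain in $\triid$: with enough tokens, constant depth suffices.

\paragraph{Generic groups.}
Tracking group elements by affine forms is the method of \citet{shoup}. In the alternative model of \citet{maurer}, elements sit in opaque registers, and our dimension bound would hold by definition. The two kinds of model can differ when a computation has separate stages with limited shared memory \citep{zhandry}, as a transformer does. Our bound on many simultaneous coincidences is related to the analysis of multiple discrete logarithms by \citet{yun}. Parameters that depend on the labels are known as preprocessing \citep{ck,cdg}. We handle them by a known argument with many independent instances \citep{ik,gllz}.

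\paragraph{Linear tests for 3SUM.}
\citet{erickson} proved an $\Omega(N^{\lceil k/2\rceil})$ bound for $k$-SUM when each linear test involves $k$ inputs. Comparisons involving $2k$ inputs reduce the count to nearly linear \citep{klm}, and 3SUM now has truly subquadratic algorithms \citep{avw}. These upper bounds use order or hashing, which a generic group does not provide. Our treatment of dense forms starts from the random-subset argument of \citet{kt} for locally decodable codes.

\subsection{Conclusion and future work}

For transformers that use only the group law, the $\sqrt N$ prediction of \citet{sht23} is correct. We do not prove their conjecture in its original model, where an MLP can read a residue outright. Our results show that a counterexample would have to exploit that ability substantially. Three questions remain within the generic model. Without zero tests in the attention scores, the optimal width at constant depth lies between $N^{1/2}$ and the $N^{2/3}$ obtained by giving every position three blocks of inputs. The exponent in Theorem~\ref{thm:order} may not be tight when $r$ divides neither $k$ nor $k+1$. Finally, we do not know the best exponent in Theorem~\ref{thm:clear}.

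\section{Preliminaries}

Logarithms are to base $2$. For $A\subseteq[N]$, let $\one_A\in\Z_M^N$ be its indicator vector. Integers $k,r\ge2$ and a number $\gamma\in(0,1]$ are fixed, implied constants depend only on them, and $N$ is sufficiently large.

\subsection{Generic groups and generic transformers}

\begin{definition}
A \emph{labelling} is a bijection $\sigma:\Z_M\to[M]$. The \emph{value} of a label $\ell$ is $\sigma^{-1}(\ell)$. A \emph{combination query} specifies labels $\ell,\ell'$ and scalars $c,c'\in\Z_M$, and returns the label of $c\,\sigma^{-1}(\ell)+c'\sigma^{-1}(\ell')$. A \emph{zero test} specifies labels $\ell_j$ and scalars $c_j$, and returns whether $\sum_jc_j\sigma^{-1}(\ell_j)=0$.
\end{definition}

Our lower bounds treat everything outside the MLPs as one algorithm.

\begin{definition}\label{def:network}
A \emph{generic network} of \emph{order} $r$ consists of $n$ \emph{MLP evaluations} $\phi_1,\dots,\phi_n$ and a \emph{mixer}. All are deterministic algorithms with unlimited time and memory. The mixer receives $\sigma(x_1),\dots,\sigma(x_N)$ and produces the final output. In between, the following happens for $v=1,\dots,n$.
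\begin{enumerate}
\item The mixer chooses a \emph{state} $z_v\in\{0,1\}^s$.
\item The algorithm $\phi_v$ runs on $z_v$ alone and may make combination queries. It returns a string of any length and a list of labels, which it is said to \emph{present}.
\item The mixer may make zero tests, each on labels presented by at most $r$ of the evaluations so far. The mixer makes no combination queries.
\end{enumerate}
The \emph{width} is $\lambda=s/\log M$, which we assume is at least $1$. The \emph{budget} $Q$ bounds the total number of combination queries, presented labels, and zero tests in every run.
\end{definition}

A \emph{generic transformer} with $L\ge N$ positions and depth $D\ge1$ is a generic network with one MLP evaluation per position before each attention layer and one after the last. Thus $n=L(D+1)$. Positions beyond the first $N$ may be filler tokens or generated chain-of-thought tokens.

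In particular, take a softmax transformer in the class $\mathcal T^{D,H}_{1,m,1,p}$ of \citet{sht23}, feed it labels, and let its MLPs make combination queries. An MLP reads $m$ numbers of $p$ bits, so this is a generic transformer with $s=mp$ that makes no zero tests. Its attention layers, with any weights, masks, and number of heads, are part of the mixer. Positional information is free, since $\phi_v$ depends on $v$.

The task $\pairid$ stays easy. One query gives the label of $-x_i$, and the trigonometric head of \citet[Theorem~6]{sht23}, applied to labels, checks whether it occurs in the input. Their third-order unit for $\triid$ uses its scores only to decide whether a sum over three tokens is zero. Zero tests give such heads a generic counterpart.

\subsection{Planted matches and trained parameters}

In the \emph{planted $\matchk$ game}, we draw a fair bit $b$ and a uniform $k$-element set $A\subseteq[N]$. If $b=0$, then $X$ is uniform on $\Z_M^N$. If $b=1$, then $X$ is uniform subject to $\sum_{a\in A}x_a=0$. The \emph{accuracy} of a network with one output bit is the probability, for a given $\sigma$, that it outputs $b$. For $k=3$ this is the distribution in the heuristic of \citet[Appendix~C.5]{sht23}, with a larger modulus. If $M>k$ is prime, a network that computes $\matchk$ achieves accuracy at least $1-N^k/M$ by reporting whether any match exists.

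A \emph{family} is a set of at most $2^W$ networks with common parameters $r,n,\lambda,Q$. The integer $W$ counts the parameter bits that may be tuned to $\sigma$. The family is \emph{admissible} if $N\le n\le Q$, $M$ is prime, and
\begin{equation}\label{eq:admissible}
M\ge K^{2+\gamma},\qquad\text{where }K=8QN(W+N).
\end{equation}
For any polynomial bounds on $Q$ and $W$, a polynomial $M$ suffices. \emph{Almost every labelling} means all but a $2^{-N}$ fraction of them.

\section{Depth cannot compensate for pairwise attention}\label{sec:main}

\subsection{Hardness of $\triid$ for generic transformers}

\begin{theorem}\label{thm:main}
Fix an admissible family of order $2$. For almost every labelling, every member has accuracy at most
\[
\frac12+O\!\left(\frac{\lambda\sqrt n}{N}\right)+3N^{-\gamma}
\]
in the planted $\triid$ game.
\end{theorem}

Substituting $n=L(D+1)$, and then $\lambda=mp/\log M$, gives the generic form of the conjecture.

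\begin{corollary}\label{cor:main}
Fix an admissible family of generic transformers of order $2$. For almost every labelling, no member computes $\triid$, or even has accuracy $2/3$, unless $LD\lambda^2=\Omega(N^2)$. In particular:
\begin{enumerate}
\item softmax transformers on $N$ positions need $mpHD\ge mp\sqrt D=\Omega(\sqrt N\log M)$;
\item if $D$ and $\lambda$ are $N^{o(1)}$, then $N^{2-o(1)}$ filler or chain-of-thought tokens are needed.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} follows from two lemmas about the following notion. Given a list of subspaces of $\Z_M^N$, call $A\subseteq[N]$ \emph{$r$-covered} if $\one_A$ lies in the sum of at most $r$ of them.

The first lemma reduces networks to subspaces. For use in Section~\ref{sec:extensions} we allow a \emph{hint}. The pair $(h,A)$ may have any finitely supported distribution, independent of $b$, with $|A|=k$. Given $(b,h,A)$, the input $X$ is drawn as before. A member of the family now specifies one network for each value of $h$. A hint that is independent of $A$ models random coins.

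\begin{lemma}[Reduction]\label{lem:reduction}
Fix an admissible family of order $r$, and let $w=\lfloor6\lambda/\gamma\rfloor$. Suppose that, for every rule assigning to $h$ a list of $2n$ subspaces of dimension at most $w$, the set $A$ is $r$-covered with probability at most $\beta$. Then for almost every labelling, every member has accuracy at most $\frac12+\frac\beta2+3N^{-\gamma}$.
\end{lemma}

The proof, in Appendices~\ref{app:ledger}--\ref{app:reduction}, attaches an affine form in the inputs to every label that occurs. The main step bounds the dimension of the forms used by one MLP. Its state is an arbitrary function of the earlier computation, so we reverse the order of events. We guess the state, run the MLP \emph{before} drawing the input, and only then run the network. Each independent form now requires the network to land by chance on a label that is already fixed. Having $w+1$ such coincidences is unlikely enough to pay for the guess.

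The second lemma limits what subspaces can cover. Define
\[
\alpha=\alpha(k,r)=\min\left\{\left\lceil\frac kr\right\rceil,\ \frac{k+1}r\right\}.
\]

\begin{lemma}[Covering]\label{lem:cover}
Let $M$ be prime, $n\ge N$, and $w\ge1$. For any $n$ subspaces of $\Z_M^N$ of dimension at most $w$, the fraction of $k$-element sets that are $r$-covered is $O\bigl(\sqrt{n(w/N)^\alpha}\bigr)$.
\end{lemma}

For triples, counting each pair of subspaces separately would give only the exponent $3/2$ in place of $\alpha(3,2)=2$. Appendix~\ref{app:cover} shows that each subspace can be assigned $O(w)$ coordinates, which act as the inputs it ``remembers''. Apart from a small discarded set, a pair of subspaces rarely reaches a coordinate that neither remembers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cover} with $k=3$ and $r=2$, Lemma~\ref{lem:reduction} applies with a constant hint and $\beta=O(\lambda\sqrt n/N)$.
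\end{proof}

\subsection{Constructions that meet the lower bound}

Our constructions need only a simple mixer. A \emph{selection head} of order $r$ gives each tuple $(i,j_1,\dots,j_{r-1})$ a score in $\{0,1\}$, computed from those positions' outputs and from zero tests on their labels. It tells position $i$ whether some tuple scored $1$, and, if exactly one did, it copies a value from $j_1$ to $i$. Softmax with a large multiplier and a blank token performs this selection, as in the $\pairid$ unit of \citet{sht23}.

\begin{theorem}\label{thm:upper}
For any $N\le L\le M$ and $g\in[N]$, there is a generic transformer with selection heads of order $2$, $L$ positions, width $O(g)$, depth $1+\lceil\lceil N/g\rceil^2/L\rceil$, and budget $L^{O(1)}$ that computes $\triid$ for every labelling. For $g=1$, ordinary softmax heads suffice, with no zero tests.
\end{theorem}

\begin{proof}
Split $[N]$ into $\lceil N/g\rceil$ blocks of size at most $g$. Assign the ordered pairs of blocks to positions, up to $L$ in each layer but the last. A position copies the labels in its assigned blocks using $2g$ heads. In the next layer, the pair $(i,j)$ scores $1$ if $x_i+x_a+x_{a'}=0$ for some $a$ and $a'$ in the two blocks held by $j$. Each input position keeps its own label and a flag recording whether it has found such a $j$. The final flags are $\triid(X)$.

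For $g=1$, the MLP at $j$ computes the label of $-x_a-x_{a'}$ with one query. Every score then checks the equality of two known integers $y,y'\in[M]$, which are labels or indices. The inner product $c\cos(2\pi(y-y')/M)$ does this with $c=M^{O(1)}$, constant dimension, and $O(\log M)$ bits of precision.
\end{proof}

\section{Hardness persists at higher orders and with partly visible inputs}\label{sec:extensions}

\subsection{Every order of generic attention is stronger than the last}

One selection head of order $k$ computes $\matchk$ at constant width. No lower order can replace it.

\begin{theorem}\label{thm:order}
Let $k>r\ge2$.
\begin{enumerate}
\item Fix an admissible family of order $r$. For almost every labelling, no member has accuracy $2/3$ in the planted $\matchk$ game unless $n\lambda^\alpha=\Omega(N^\alpha)$. For transformers on $N$ positions, this gives $\lambda D=\Omega(N^{1-1/\alpha})$.
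\item If $g\in[N]$ and $L\ge\max\{N,\lceil N/g\rceil^{\lceil k/r\rceil}\}$, then three layers of selection heads of order $r$, with $L$ positions and width $O(g)$, decide whether $\matchk(X)\ne0$.
\end{enumerate}
\end{theorem}

Here $\alpha>1$, so the lower bound is always polynomial. The two parts match at constant depth whenever $r$ divides $k$ or $k+1$, which includes every $k$ when $r=2$.

\begin{proof}
Lemmas~\ref{lem:reduction} and~\ref{lem:cover} give $n\lambda^\alpha=\Omega(N^\alpha)$. If $n=N(D+1)$, then $(\lambda D)^\alpha\ge D\lambda^\alpha=\Omega(N^{\alpha-1})$.

For the construction, split $[N]$ into blocks as before. In the first layer, each tuple of $\lceil k/r\rceil$ blocks is copied to its own position. Any $k$ inputs are now held by some $r$ positions. The second layer tests all $k$-term sums of the labels held by each $r$-tuple of positions. The third checks whether any position found a zero sum.
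\end{proof}

\subsection{Revealing almost $2\log N$ bits of each input is not enough}

For $1\le B<M$, identify $\Z_{BM}$ with $\Z_B\times\Z_M$, and give the $i$th input as $(h_i,\sigma(x_i))$. In the \emph{game with visible residues}, the hint $h\in\Z_B^N$ is uniform subject to $\sum_{a\in A}h_a=0$, for both values of $b$, where $A$ is a uniform triple. Every part of the network sees all of $h$ for free. A network that computes $\triid$ modulo $BM$ has accuracy at least $1-N^3/M$.

\begin{theorem}\label{thm:clear}
Fix an admissible family of order $2$. For almost every labelling, no member has accuracy $2/3$ in the game with visible residues unless
\[
n^2\lambda^3=\Omega\!\left(\frac{N^4}{N+B\log N}\right).
\]
For transformers on $N$ positions and $B\le N^{2-\delta}$ with $0<\delta\le1$, this gives $\lambda D=\Omega((N^\delta/\log N)^{1/3})$.
\end{theorem}

The proof is in Appendix~\ref{app:clear}. We close with the limits of the model.

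\begin{remark}
Neither exponent $2$, in the bound on $B$ or in \eqref{eq:admissible}, can be improved for generic networks. If $B\ge N^2$, only $O(N)$ triples have visible sum zero in expectation, and the mixer can send each to its own evaluation of constant width. If each input MLP knows $\sigma(1)$ and has $O(\sqrt M)$ queries, it recovers $x_i$ by baby-step giant-step, and the mixer can finish alone. A lower bound for softmax transformers with that budget would be a lower bound for the original, unlabelled task.
\end{remark}

\begin{remark}\label{rem:circuits}
Consider a Boolean circuit of fan-in two with $gN$ gates and depth $\Delta$. Assign $g$ gates to each position, and let $2g$ heads fetch their inputs in every layer. With positional encodings, this gives a transformer of depth $O(\Delta)$ and size polynomial in $g$ and $\log M$. For polynomial $M$, the original conjecture thus rules out circuits for $\triid$ of size $N^{1+\epsilon}$ and depth $N^\epsilon$, for some $\epsilon>0$. Barriers of this kind appear in \citet{rvw} and \citet{cpw}.
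\end{remark}

\begin{thebibliography}{99}
\small
\bibitem[Alman and Vassilevska Williams(2026)]{avw} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem[Beame et~al.(2017)]{bks} P.~Beame, P.~Koutris, and D.~Suciu. Communication steps for parallel query processing. \emph{Journal of the ACM}, 2017.
\bibitem[Chakrabarti et~al.(2026)]{poly26} S.~Chakrabarti, T.~Pitassi, and J.~Alman. Poly-attention: a general scheme for higher-order self-attention. arXiv:2602.02422, 2026.
\bibitem[Chen et~al.(2024)]{cpw} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem[Chung et~al.(2020)]{chs} K.-M. Chung, K.-Y. Ho, and X.~Sun. On the hardness of massively parallel computation. In \emph{SPAA}, 2020.
\bibitem[Coretti et~al.(2018)]{cdg} S.~Coretti, Y.~Dodis, and S.~Guo. Non-uniform bounds in the random-permutation, ideal-cipher, and generic-group models. In \emph{CRYPTO}, 2018.
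\bibitem[Corrigan-Gibbs and Kogan(2018)]{ck} H.~Corrigan-Gibbs and D.~Kogan. The discrete-logarithm problem with preprocessing. In \emph{EUROCRYPT}, 2018.
\bibitem[Erickson(1999)]{erickson} J.~Erickson. Lower bounds for linear satisfiability problems. \emph{Chicago Journal of Theoretical Computer Science}, 1999.
\bibitem[Guo et~al.(2021)]{gllz} S.~Guo, Q.~Li, Q.~Liu, and J.~Zhang. Unifying presampling via concentration bounds. In \emph{TCC}, 2021.
\bibitem[Impagliazzo and Kabanets(2010)]{ik} R.~Impagliazzo and V.~Kabanets. Constructive proofs of concentration bounds. In \emph{RANDOM}, 2010.
\bibitem[Kane et~al.(2019)]{klm} D.~Kane, S.~Lovett, and S.~Moran. Near-optimal linear decision trees for $k$-SUM and related problems. \emph{Journal of the ACM}, 2019.
\bibitem[Katz and Trevisan(2000)]{kt} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{STOC}, 2000.
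\bibitem[Kozachinskiy et~al.(2025)]{koz25} A.~Kozachinskiy et~al. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215, 2025.
\bibitem[Maurer(2005)]{maurer} U.~Maurer. Abstract models of computation in cryptography. In \emph{Cryptography and Coding}, 2005.
\bibitem[Nechaev(1994)]{nechaev} V.~I. Nechaev. Complexity of a determinate algorithm for the discrete logarithm. \emph{Mathematical Notes}, 1994.
\bibitem[Pfau et~al.(2024)]{pfau} J.~Pfau, W.~Merrill, and S.~R. Bowman. Let's think dot by dot: hidden computation in transformer language models. arXiv:2404.15758, 2024.
\bibitem[Roughgarden et~al.(2018)]{rvw} T.~Roughgarden, S.~Vassilvitskii, and J.~R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). \emph{Journal of the ACM}, 2018.
\bibitem[Sanford et~al.(2023)]{sht23} C.~Sanford, D.~Hsu, and M.~Telgarsky. Representational strengths and limitations of transformers. arXiv:2306.02896, 2023.
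\bibitem[Sanford et~al.(2024)]{sht24} C.~Sanford, D.~Hsu, and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. In \emph{ICML}, 2024.
\bibitem[Shoup(1997)]{shoup} V.~Shoup. Lower bounds for discrete logarithms and related problems. In \emph{EUROCRYPT}, 1997.
\bibitem[Yun(2015)]{yun} A.~Yun. Generic hardness of the multiple discrete logarithm problem. In \emph{EUROCRYPT}, 2015.
\bibitem[Zhandry(2022)]{zhandry} M.~Zhandry. To label, or not to label (in generic groups). In \emph{CRYPTO}, 2022.
\end{thebibliography}

\appendix

\section{Supplementary results for Section~\ref{sec:main}}

Put $\eta=K^2/M$. By \eqref{eq:admissible},
\begin{equation}\label{eq:eta}
\eta\le M^{-\gamma/3}\qquad\text{and}\qquad\eta\le N^{-\gamma}\le\tfrac12 .
\end{equation}
We use repeatedly that a nonconstant affine function on an affine space over $\Z_M$ takes every value equally often. Hence an affine function that is not identically zero vanishes on at most a $1/M$ fraction of the space.

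\subsection{Recording a run by affine forms}\label{app:ledger}

In this subsection and the next, fix one network and a \emph{table} $\pi$, which assigns distinct values to at most $K-7Q$ labels. Let $\sigma$ be uniform among the labellings that agree with $\pi$, and independent of $X$. The table will later account for the trained parameters.

For the analysis we keep a \emph{ledger}. It assigns to some labels $\ell$ an affine form $f_\ell$ in variables $\xi_1,\dots,\xi_N$, such that $f_\ell(X)$ is the value of $\ell$. Initially it contains the labels of $\pi$, with constant forms. We break a run into steps of four types, beginning with the $N$ steps of the first type.
\begin{enumerate}
\item[(a)] Reading input $a$ \emph{proposes} the form $\xi_a$ for the label $\sigma(x_a)$.
\item[(b)] Before a label outside the ledger is presented or used as a query argument, it is entered with its value as a constant form.
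\item[(c)] A combination query on $c,\ell,c',\ell'$ proposes the form $cf_\ell+c'f_{\ell'}$ for its answer.
\item[(d)] A zero test \emph{tests} the form $\sum_jc_jf_{\ell_j}$.
\end{enumerate}
A form proposed for a new label is entered in the ledger. An \emph{accident} occurs if a form is proposed for a label that already has a different form, or if a nonzero form passes a zero test. We stop recording at the first accident.

A \emph{history} $\tau$ lists the labels, constants, and test answers in an accident-free initial part of some run. It determines the ledger, whose set of labels we call $\cL_\tau$. It also determines the type of the next step and any form which that step proposes or tests. There are at most $N+Q\le2Q$ steps of types (a), (c), and (d), and a run adds at most $N+3Q\le4Q$ labels to the ledger.

Let $\cG_\tau$ consist of the nonzero forms tested in $\tau$ and one difference $f_\ell-f_{\ell'}$ for each pair of distinct labels in $\cL_\tau$. Distinct labels have distinct values, so all these forms are nonzero. Also $|\cG_\tau|\le Q+\binom K2\le K^2$.

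\begin{lemma}\label{lem:history}
The run on $(\sigma,X)$ begins with $\tau$ if and only if $\sigma(f_\ell(X))=\ell$ for all $\ell\in\cL_\tau$ and no nonzero form tested in $\tau$ vanishes at $X$. Consequently, for each fixed $X$,
\[
\Pr_\sigma[\tau\mid X]=
\begin{cases}
p_\tau:=\dfrac{(M-|\cL_\tau|)!}{(M-|\pi|)!}&\text{if no form in $\cG_\tau$ vanishes at $X$,}\\[1ex]
0&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
The conditions are necessary by the definition of the ledger and of an accident. Conversely, assume that they hold and that the run has followed $\tau$ so far. Suppose the next step proposes a form $f$. The history records a label $\ell$ with $f_\ell=f$, and the run receives $\sigma(f(X))=\ell$. In a step of type (b), the condition on the new label says that its value is the recorded constant. A zero test passes exactly when its form is zero, both in the run and in $\tau$. By induction, the run follows $\tau$.

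For fixed $X$, the conditions on $\sigma$ can be met exactly when the residues $f_\ell(X)$ are distinct. They then prescribe $|\cL_\tau|$ values of a bijection, including those prescribed by $\pi$.
\end{proof}

\begin{lemma}\label{lem:accident}
If $X$ is uniform, an accident occurs with probability at most $\eta$.
\end{lemma}

\begin{proof}
Given a history $\tau$, Lemma~\ref{lem:history} shows that $X$ is uniform on the points where no form in $\cG_\tau$ vanishes. These are at least a $1-\eta\ge\frac12$ fraction of $\Z_M^N$. An accident in the next step requires one of at most $K$ nonzero forms, determined by $\tau$, to vanish at $X$. This has conditional probability at most $2K/M$. Summing over at most $2Q$ steps gives $4QK/M\le\eta$.
\end{proof}

\subsection{A short state yields few independent forms}\label{app:rank}

An evaluation \emph{touches} the arguments and answers of its queries and the labels it presents. In a run with no accident, let $U_v\subseteq\Z_M^N$ be the span of the linear parts of $f_\ell$, over the labels $\ell$ touched by $\phi_v$. Call a run \emph{regular} if it has no accident and $\dim U_v\le w=\lfloor6\lambda/\gamma\rfloor$ for all $v$.

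\begin{lemma}\label{lem:rank}
If $X$ is uniform, the run is regular with probability at least $1-\eta-1/N$.
\end{lemma}

\begin{proof}
Fix $v\in[n]$ and $z\in\{0,1\}^s$. We claim that
\begin{equation}\label{eq:onestate}
\Pr[\text{no accident},\ z_v=z,\ \dim U_v>w]\le\eta^{w+1}.
\end{equation}
By \eqref{eq:eta} we have $\eta^{w+1}\le M^{-2\lambda}$. There are $n2^s=nM^\lambda$ pairs $(v,z)$, and $nM^{-\lambda}\le n/M\le1/N$. So the lemma follows from \eqref{eq:onestate}, a union bound, and Lemma~\ref{lem:accident}.

To prove \eqref{eq:onestate}, first run $\phi_v$ on $z$ by itself, stopping it before it exceeds the budget $Q$. Let $\Lambda$ be the set of labels it touches, so $|\Lambda|\le3Q$. Let $\pi'$ be $\pi$ together with the values of these labels. Every labelling that agrees with $\pi'$ produces the same isolated run. Therefore, given $\pi'$, the set $\Lambda$ is fixed, $\sigma$ is uniform among the labellings that agree with $\pi'$, and $X$ is still uniform and independent of $\sigma$. Condition on $\pi'$.

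Now run the whole network, with the ledger initialized from $\pi$ as before. For a history $\tau$, let $V_\tau$ be the span of the linear parts of $f_\ell$ for $\ell\in\cL_\tau\cap\Lambda$. Call a step a \emph{hit} if it increases $\dim V_\tau$. A hit has type (a) or (c), and increases the dimension by one. In the event of \eqref{eq:onestate}, evaluation $v$ repeats the isolated run and touches exactly $\Lambda$. The final $V_\tau$ is then $U_v$, so there are at least $w+1$ hits.

We bound the probability of a hit after any history $\tau$ that has positive probability given $\pi'$. By Lemma~\ref{lem:history}, an input $X$ is compatible with $\pi'$ and $\tau$ exactly when:
\begin{enumerate}
\item[(i)] $f_\ell(X)=\pi'(\ell)$ for all $\ell\in\cL_\tau\cap\Lambda$;
\item[(ii)] the residues $f_\ell(X)$, for ledger labels outside $\pi'$, differ from each other and from all values in $\pi'$;
\item[(iii)] no nonzero form tested in $\tau$ vanishes at $X$.
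\end{enumerate}
For each such $X$, the conditions on $\sigma$ prescribe the values of the same set of labels. All compatible inputs therefore admit the same number of labellings, and $X$ is conditionally uniform on them.

Condition (i) defines an affine space $\mathcal A$ whose direction is the annihilator of $V_\tau$. The ledger and $\pi'$ together have at most $K$ labels, so (ii) and (iii) exclude the zeros of at most $K^2$ affine functions. None of these vanishes on all of $\mathcal A$, because a compatible input exists. Thus at least half of $\mathcal A$ is compatible.

For the next step to be a hit, it must propose a form $f$ whose linear part is outside $V_\tau$, and $f(X)$ must be the value of a label in $\Lambda$. Such an $f$ is nonconstant on $\mathcal A$. The conditional probability of a hit is therefore at most $2|\Lambda|/M\le6Q/M$. There are at most $2Q$ steps of types (a) and (c), so $w+1$ hits occur with probability at most
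\[
\binom{2Q}{w+1}\left(\frac{6Q}M\right)^{w+1}\le\left(\frac{12Q^2}M\right)^{w+1}\le\eta^{w+1}.
\]
Averaging over $\pi'$ proves \eqref{eq:onestate}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

\paragraph{One member and a random labelling.}
Fix a member of the family and a table $\pi$ as above. We first show that its accuracy, averaged over the labellings that agree with $\pi$, is at most
\begin{equation}\label{eq:kappa}
\kappa:=\frac12+\frac\beta2+\eta+\frac1{2N}.
\end{equation}

To a regular run, associate the subspaces $U_1,\dots,U_n$ and the $N$ coordinate axes, padded with zero subspaces to a list of length $2n$. To any other run, associate $2n$ zero subspaces. For fixed $(\sigma,X)$, this is a rule assigning a list to each $h$. Given $b=0$, the pair $(\sigma,X)$ is independent of $(h,A)$. So the hypothesis and Lemma~\ref{lem:rank} give
\begin{equation}\label{eq:good}
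\Pr[\text{the run is regular and $A$ is not $r$-covered}\mid b=0]\ge1-\eta-\tfrac1N-\beta.
\end{equation}

Fix $(h,A)$ and the complete history $\tau$ of a regular run in which $A$ is not $r$-covered. Every ledger form is constant, is an input variable, or belongs to a touched label. Its linear part thus lies in one listed subspace. The linear part of each form in $\cG_\tau$ then lies in a sum of at most $r$ listed subspaces: two for a difference, and $r$ for a test.

A nonzero affine form that vanishes on the whole hyperplane $\sum_{a\in A}x_a=0$ is a nonzero multiple of $\sum_{a\in A}\xi_a$. Since $A$ is not $r$-covered, no form in $\cG_\tau$ does so. Each therefore vanishes on at most a $1/M$ fraction of the hyperplane, and Lemma~\ref{lem:history} yields
\[
\Pr[\tau\mid b=1,h,A]\ge(1-\eta)p_\tau\ge(1-\eta)\Pr[\tau\mid b=0,h,A].
\]
The hint and the complete history determine the output. Sum this inequality over such histories with output $0$, average over $(h,A)$, and apply \eqref{eq:good}. We get
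\[
\Pr[\text{output }0\mid b=1]\ge\Pr[\text{output }0\mid b=0]-2\eta-\tfrac1N-\beta,
\]
which proves \eqref{eq:kappa}.

\paragraph{All members and almost every labelling.}
If $\kappa>1$ the lemma is trivial, so assume $\kappa\le1$. Let $\mathrm{acc}(\sigma)$ be the accuracy of a fixed member. Draw one uniform labelling, and play $u=N(W+N)$ independent games with it. All are won with probability $\E[\mathrm{acc}(\sigma)^u]$.

After each game, reveal its $(b,h,A,X)$, its input and touched labels, and their values. These determine all oracle answers and the outcome of the game. Given what is revealed in the first $j<u$ games, $\sigma$ is uniform among the labellings that agree with a table of size at most $4Qj\le K/2-4Q\le K-7Q$. By \eqref{eq:kappa}, the next game is won with conditional probability at most $\kappa$. Hence $\E[\mathrm{acc}(\sigma)^u]\le\kappa^u$, and Markov's inequality gives
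\[
\Pr_\sigma\bigl[\mathrm{acc}(\sigma)>2^{1/N}\kappa\bigr]\le2^{-u/N}=2^{-W-N}.
\]
Take a union bound over the $2^W$ members. Finally, $2^{1/N}\kappa\le\kappa+1/N\le\frac12+\frac\beta2+3N^{-\gamma}$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Let $U_1,\dots,U_n$ be any subspaces of dimension at most $w$. For $I\subseteq[n]$, let $Z(I)$ be the union of the $k$-element sets that are $r$-covered by $(U_j)_{j\in I}$. The map $Z$ is monotone, and
\begin{equation}\label{eq:sparse}
|Z(I)|\le kw|I|.
\end{equation}
Indeed, the indicator vectors of these sets span a space of dimension at most $w|I|$. Choose a basis from among them. Every vector in the span is supported on the union of the basis vectors' supports.

The next lemma says which coordinates each subspace remembers.

\begin{lemma}\label{lem:structure}
For any $\rho\in(0,1]$, there are random sets $R,O_1,\dots,O_n\subseteq[N]$ and, for $2\le d\le r$, random sets $\cE_d\subseteq[N]\times\binom{[n]}d$, such that
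\[
\E|R|\le2kw\rho n,\qquad|O_j|\le2kw,\qquad\E|\cE_d|\le\binom rdN\rho^{-d},
\]
and the following always holds. If $J\subseteq[n]$, $|J|\le r$, and $a\in Z(J)$, then $a\in R$, or $a\in O_j$ for some $j\in J$, or $(a,S)\in\cE_{|S|}$ for some $S\subseteq J$ with $|S|\ge2$.
\end{lemma}

\begin{proof}
Let $I_0$ contain each element of $[n]$ independently with probability $\rho$. Starting from $I=I_0$, repeatedly add an index $j$ with $|Z(I\cup\{j\})|>|Z(I)|+2kw$, until none exists. If $t$ indices were added, then \eqref{eq:sparse} gives
\[
2kwt\le|Z(I)|\le kw(|I_0|+t).
\]
So $t\le|I_0|$ and $|Z(I)|\le2kw|I_0|$. The sets $R=Z(I)$ and $O_j=Z(I\cup\{j\})\setminus R$ therefore satisfy the first two bounds.

Let $\cE_d$ consist of the pairs $(a,S)$ with $|S|=d$ for which $S$ is inclusion-minimal subject to $a\in Z(I_0\cup S)$. Given $a\in Z(J)$, choose a minimal such $S\subseteq J$. If $S=\emptyset$, then $a\in R$. If $S=\{j\}$, then $a\in R\cup O_j$. Otherwise $(a,S)\in\cE_{|S|}$.

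It remains to bound $\E|\cE_d|$. Fix $a$. Call $j$ \emph{critical} in a set $I'$ if $j\in I'$ and $a\in Z(I')\setminus Z(I'\setminus\{j\})$. No set has more than $r$ critical elements: if $a\in Z(I')$, then $a\in Z(J)$ for some $J\subseteq I'$ with $|J|\le r$, and every critical element belongs to $J$.

If $(a,S)\in\cE_d$, then minimality implies that $S$ is disjoint from $I_0$ and that all its elements are critical in $I_0\cup S$. Moreover, $I_0\cup S$ has the distribution of $I_0$ conditioned on $S\subseteq I_0$, an event of probability $\rho^d$. Thus
\[
\sum_{|S|=d}\rho^d\Pr[(a,S)\in\cE_d]\le\sum_{|S|=d}\Pr[\text{all elements of $S$ are critical in $I_0$}]\le\binom rd .
\]
Summing over $a\in[N]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Put $\theta=w/N$ and $\mu=n\theta^\alpha$. We may assume $\mu\le1$, and hence $\theta\le1$. Apply Lemma~\ref{lem:structure} with $\rho=\sqrt\mu/(n\theta)$, which is at most $1$ because $nw\ge N$. Suppose that $A$ is covered by the subspaces indexed by $J$, where $|J|\le r$. Then $A\subseteq Z(J)$, so one of three cases applies.
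\begin{enumerate}
\item $A$ meets $R$. There are at most $|R|N^{k-1}$ such sets, which is $O(\sqrt\mu\,N^k)$ in expectation.

\item $A\subseteq\bigcup_{j\in J}O_j$. Then some $O_j$ contains $t=\lceil k/r\rceil$ elements of $A$. Since $t\ge\alpha$, the number of such sets is at most $n(2kw)^tN^{k-t}=O(\mu N^k)$.

\item $(a,S)\in\cE_d$ for some $a\in A$, $S\subseteq J$, and $2\le d\le r$. Given $(a,S)$, there are $O(n^{r-d})$ choices of $J$. By \eqref{eq:sparse}, there are then at most $(kwr)^{k-1}$ choices for the rest of $A$. For each $d$, the expected number of such sets is
\[
O\bigl(N\rho^{-d}n^{r-d}w^{k-1}\bigr)=O\bigl(\mu^{-d/2}\,n^r\theta^{k-1+d}\,N^k\bigr)=O\bigl(\mu^{r/2}N^k\bigr).
\]
The last step uses $d\le r$ and $k-1+d\ge k+1\ge\alpha r$.
\end{enumerate}
The number of covered sets is not random, so it is at most the sum of these expectations. This sum is $O(\sqrt\mu\,N^k)$, and $\binom Nk=\Omega(N^k)$.
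\end{proof}

\section{Supplementary results for Section~\ref{sec:extensions}}

\subsection{Proof of Theorem~\ref{thm:clear}}\label{app:clear}

Let $w=\lfloor6\lambda/\gamma\rfloor$ and
\[
\nu=\frac{n^2w^3(N+B\log N)}{N^4}.
\]
We show that Lemma~\ref{lem:reduction} applies with $\beta=O(\nu^{1/5})$. We may assume $\nu\le1$. Since $n\ge N$, this implies $B\le N^2/\log N$.

Call a triple a \emph{candidate} for $h$ if its visible residues sum to zero. Fix a rule assigning $2n$ subspaces to each $h$, and let $C(h)$ be the number of $2$-covered candidates. In the game, each pair of a hint and one of its candidates has probability $B^{1-N}/\binom N3$. Hence
\begin{equation}\label{eq:sizebias}
\Pr[A\text{ is $2$-covered}]=\frac{B}{\binom N3}\,\E\,C(h),
\end{equation}
where, here and below, expectations are over a uniform $h\in\Z_B^N$.

We need two facts about candidates. Let $\deg(a)$ count the candidates containing $a$. Its mean is $\bar d=\binom{N-1}2/B\ge1$. Of two distinct triples, each has an index that the other lacks, so their sums are independent. Therefore
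\[
\E\deg(a)^2\le\bar d^{\,2}+\bar d\le2\bar d^{\,2}.
\]
Next, let $\Delta$ be the largest number of indices with the same visible residue. Any two indices lie in at most $\Delta$ candidates. By Jensen's inequality,
\[
2^{\E\Delta}\le\sum_{a\in[N]}\E\,2^{|\{a':\,h_{a'}=h_a\}|}\le2N(1+1/B)^N,
\]
so $\E\Delta=O(N/B+\log N)$.

For each $h$, apply Lemma~\ref{lem:structure} to its $2n$ subspaces, with $k=3$, $r=2$, and $\rho=\epsilon N/(nw)$, where $\epsilon=\nu^{2/5}$. We count covered candidates in the same three cases as before.
\begin{enumerate}
\item By Cauchy--Schwarz, the expected number that meet $R$ is at most
\[
\E\sum_{a\in R}\deg(a)\le\Bigl(\E|R|\cdot\sum_a\E\deg(a)^2\Bigr)^{1/2}=O(\sqrt\epsilon\,N^3/B).
\]
\item At most $2n(6w)^2\Delta$ candidates have two elements in one set $O_j$.
\item Given $(a,J)\in\cE_2$, a candidate inside $Z(J)$ that contains $a$ has at most $6w$ choices for its second element and $\Delta$ for its third. For each $h$, the expected number of these candidates is at most $6w\Delta N\rho^{-2}=6\Delta n^2w^3/(\epsilon^2N)$.
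\end{enumerate}
Since $n\ge N$, the third bound dominates the second up to a constant. Substituting into \eqref{eq:sizebias} gives
\[
\Pr[A\text{ is $2$-covered}]=O\!\left(\sqrt\epsilon+\frac{B\,\E\Delta}{N^3}\cdot\frac{n^2w^3}{\epsilon^2N}\right)=O\!\left(\sqrt\epsilon+\frac\nu{\epsilon^2}\right)=O(\nu^{1/5}).
\]
By Lemma~\ref{lem:reduction}, accuracy $2/3$ requires $\nu=\Omega(1)$, which is the first claim. If $n=N(D+1)$ and $B\le N^{2-\delta}$ with $\delta\le1$, then $(\lambda D)^3\ge D^2\lambda^3=\Omega(N^\delta/\log N)$. \qed

\end{document}
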